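# Reinforcement Learning with Slowly Changing Hidden States in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm for learning near-optimal policies in partially observable Markov decision processes (POMDPs) with a fixed number of hidden states, under no assumption on the observations. It requires one known action that does not erase the hidden state, a property we call *retention*. The algorithm has three ingredients: (1) low-degree probing, (2) dynamic programming over measured value demands, and (3) rounding at two resolutions. If the hidden state changes with probability at most $\lambda/H$ in each of $H$ steps, we show that learning is polynomial in $H$ exactly when $\lambda=O(\log H)$. The same algorithm learns POMDPs with an idle action, all time-invariant POMDPs, and latent MDPs with slowly switching contexts whose visible state can be set during training.

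## 1 Introduction

Many decisions depend on a hidden condition that drifts, such as a patient's health, a user's intent, or a market regime. Different conditions may look alike for a long time and still call for different actions. The theory of partially observable reinforcement learning (RL) covers two ends of this picture. At one end, the observations are assumed to reveal the hidden state statistically [9, 11, 20]. At the other, the observations are arbitrary, but the hidden state is frozen for the whole episode [14, 17]. Kwon, Efroni, Caramanis, and Mannor [14] motivated the second line of work by hidden variables that are slow or static, and they analyzed the static case. To our knowledge, the slow case has stayed open, even for sample complexity.

Take an unknown POMDP with $M$ hidden states, $A$ actions, $Y$ observations, and horizon $H$, whose dynamics may depend on the step. We regard $M$ as fixed and the other parameters as large. From ordinary episodes, the agent must find a policy within $\epsilon$ of the best history-dependent policy. We ask:

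> *Can a POMDP whose hidden state changes slowly be learned in polynomial time, however uninformative its observations are?*

Some limit on the hidden dynamics is needed. Two hidden states can encode a combination lock that takes $A^{\Omega(H)}$ episodes to open [11, 13], and four can encode noisy parity without any actions [24]. A speed limit still leaves several obstacles. The model is not identifiable, so its beliefs cannot be recovered. It has order $AYH$ parameters, so it cannot be guessed. Finally, a learned linear model may amplify its own error at each of the $H$ steps.

**Past Work.** Without structural assumptions, the known guarantees are exponential in the horizon [12]. Spectral and likelihood methods remove this dependence when observations are revealing [3, 11, 20, 21], and Golowich, Moitra, and Rohatgi [9] obtain quasi-polynomial time under observability. The closest result without such assumptions is due to Kwon, Mannor, Caramanis, and Efroni [17]. They learn latent MDPs with a fixed number of static contexts from polynomially many episodes, by optimizing over a confidence set of models. Their bound does not survive a single switch. Treating each hidden path as a context creates at least $H$ contexts, and the number of contexts appears in the exponent.

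**Our Contributions.** We answer the question positively. If the hidden state changes with probability at most $\lambda/H\le 1/4$ per step, our algorithm uses
$$
(MAYHe^{\lambda})^{O(M)}\,\epsilon^{-2}\ \text{ episodes}\qquad\text{and}\qquad (MAYHe^{\lambda}/\epsilon)^{O(M)}\ \text{ time}
$$
at constant confidence. It needs no optimization oracle, and its exploration does not depend on the rewards. We also show that $e^{\Omega(\lambda)}$ episodes are necessary, which places the boundary of polynomial learnability at $\lambda=\Theta(\log H)$. The upper bound is a case of a theorem for all retentive POMDPs, whose exponent is optimal up to a constant factor.

Our starting point is McMahan's scheme for deterministic constrained policies in a known MDP [23]. That scheme indexes subproblems by a promised future value. It chooses the promises one successor at a time and rounds after every choice. In a POMDP, a promise is a vector with one value per hidden state, and the learner cannot see it. We therefore measure it, by running the continuation policy after a collection of simple prefixes. Our main structural result is that prefixes with $O(M)$ active steps control the error under *every* policy. The dynamic program can then run on measurements alone, without estimating any hidden parameter.

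### 1.1 Related Work

**Latent Contexts.** Static contexts have also been studied for bandits [15], for reward mixtures [16], and under separation [5]. The latent MDP results allow a large visible state that is explored online. Once contexts switch, we need to set that state during training, and Theorem 3 shows that online access does not suffice. Regime-switching bandits are learnable under rank and positivity conditions [28].

**Hidden Markov Models.** Efficient learners typically require nonsingular emissions [10, 24], generic emissions [26], or conditional queries [22]. Short words determine a time-invariant automaton exactly [25], and low-degree moments robustly determine a mixture of product distributions [6]. The checkpoint analysis of [17] gives a similar statement for latent MDPs. Theorem 1 is a robust statement of this kind for time-varying matrices that need not commute. Its proof resembles the triangularization argument for polynomial growth of matrix products [29].

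**Approximate Planning.** Our value vectors are the classical alpha vectors [27], and incremental pruning also combines them one observation at a time [4]. Describing a system by experiments is the idea behind predictive state representations [19]. Our rounding uses barycentric spanners [2] in the manner of directional coresets [1]. Spanners were previously applied to planning in known low-rank POMDPs [8].

## 2 Retention Criteria

This section fixes the model and states our condition on the hidden dynamics.

**POMDPs.** A POMDP has hidden states $[M]$, actions $\mathcal A$ with $|\mathcal A|=A$, observations $[Y]$, and horizon $H$. The initial distribution is a row vector $\mu$. The dynamics are nonnegative $M\times M$ matrices
$$
P_h^{a,y}(m,m')=\Pr[y_h=y,\ m_{h+1}=m'\mid m_h=m,\ a_h=a].
$$
The hidden transition matrix $T_h^a=\sum_yP_h^{a,y}$ is stochastic. Hence, for every signed row vector $x$,
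$$
\sum_y\|xP_h^{a,y}\|_1\le\|x\|_1. \tag{C}
$$

**Interaction Protocol.** Each episode draws $m_1\sim\mu$. At step $h$, the agent chooses $a_h$ and sees $y_h$. It never sees $m_h$, and it knows neither $\mu$ nor $P$. A history $\tau=(a_1,y_1,\dots,a_{h-1},y_{h-1})$ has the unnormalized belief
$$
p(\tau)=\mu P_1^{a_1,y_1}\cdots P_{h-1}^{a_{h-1},y_{h-1}}.
$$
For a deterministic policy $\pi$, let $\mathcal H_h^\pi$ be the set of step-$h$ histories whose actions agree with $\pi$. Then $\sum_{\tau\in\mathcal H_h^\pi}\|p(\tau)\|_1=1$.

**Objective.** A *task* consists of rational rewards $r_h(a,y)\in[0,1]$ and nonempty menus $\mathcal A_h(y)\subseteq\mathcal A$. Unknown rewards with finitely many values are modeled as part of the observation. A policy is *admissible* if always $a_h\in\mathcal A_h(y_{h-1})$, where $y_0$ is a fixed symbol. Menus restrict only the output policy, and the usual POMDP problem has full menus.

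Let $V^\pi$ be the expected total reward, and let $V^*$ be its maximum over admissible history-dependent policies. A deterministic policy attains this maximum. The goal is an admissible $\pi$ with $V^\pi\ge V^*-\epsilon$.

**Definition 1 (Retention).** Let $\sigma\in(0,1]$. A POMDP is *$(\sigma,k)$-retentive* if there are an action $\bot$ and at most $k$ steps, called *breaks*, such that
$$
\|xT_h^\bot T_{h+1}^\bot\cdots T_{h'-1}^\bot\|_1\ge\sigma\|x\|_1\qquad\text{for all }x\in\mathbb R^M \tag{R}
$$
whenever none of $h,\dots,h'-1$ is a break. The learner knows $M,\sigma,k$, and $\bot$, but not the breaks.

The definition does not constrain the observations or the other actions.

**Proposition 1 (Retention Examples).** *The following problems reduce to learning a retentive POMDP with $M$ hidden states.*

1. *(Slow change.) Suppose $T_h^\bot(m,m)\ge1-\rho_h$ for all $h,m$, and let $\lambda=\sum_h\rho_h$. Then we can take $\sigma=e^{-3\lambda}$ and $k=|\{h:\rho_h>1/4\}|$.*
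2. *(Idle action.) If $\bot$ leaves the hidden state unchanged, then $\sigma=1$ and $k=0$.*
3. *(Time invariance.) If $P_h^{a,y}$ does not depend on $h$, then $\sigma=1$ and $k=0$ after adding one simulated action.*
4. *(Switching latent MDPs.) Suppose a visible state $s_h\in[S]$, with $s_1$ fixed, and a hidden context $m_h$ evolve by an arbitrary joint controlled kernel. Suppose the context changes with probability at most $\rho_h$ at step $h$. If the learner may overwrite $s_h$ during training, then item 1 applies with $SA$ actions and $S$ observations.*

**Remark 1 (Extensions).** The algorithm also learns retentive or time-invariant hidden Markov models in total variation, with arbitrary emissions. See Appendix E.

## 3 Probing

This section constructs a small set of prefixes that can stand in for all histories.

**Definition 2 (Probes).** A *probe* at step $h$ is a word $w$ of length $h-1$ over $\{*\}\cup(\mathcal A\times[Y])$.

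- The letter $*$ means: play $\bot$ and ignore the observation. At step $t$, its matrix is $T_t^\bot$.
- The letter $(a,y)$ means: play $a$ and abort unless $y$ is seen. At step $t$, its matrix is $P_t^{a,y}$.

Let $p(w)$ be $\mu$ times the product of these matrices. The *degree* $\deg w$ is the number of letters other than $*$.

Throughout, we set
$$
Q=\frac{4M^2YH}{\sigma},\qquad D=2(M+1)(k+1),\qquad \Lambda=Q^D,\qquad F=(AYH+1)^D.
$$
Let $\mathcal F_h$ be the set of step-$h$ probes of degree at most $D$, so that $|\mathcal F_h|\le F$. For a column vector $v$, define the seminorm
$$
\|v\|_{\mathcal F_h}=\max_{w\in\mathcal F_h}|p(w)v|\le\|v\|_\infty .
$$

**Theorem 1 (Probing).** *In a $(\sigma,k)$-retentive POMDP, for every step $h$, deterministic policy $\pi$, and choice of column vectors $(v_\tau)$,*
$$
\sum_{\tau\in\mathcal H_h^\pi}|p(\tau)v_\tau|\le\Lambda\max_\tau\|v_\tau\|_{\mathcal F_h}.
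$$

Thus an error that low-degree probes barely detect is harmless to every policy. The probes need not span $\mathbb R^M$, and they may be arbitrarily ill-conditioned.

**Charging to Dimensions.** A step-by-step proof would lose a factor $H$ times. We instead form a convex body from the probes and order its axes by length. By (C), the dynamics do not amplify the mass outside the $j$ longest axes. New mass arrives there only from those $j$ axes, in amounts proportional to the length of axis $j+1$. By (R), that length cannot shrink much later. Losses therefore add over time and multiply only over the $M$ axes.

## 4 Measured Bellman Updates

This section performs a Bellman update on value demands that are known only through probes.

**Definition 3 (Plans).** A *plan* $U$ at step $h$ has a *value vector* $v(U)\in\mathbb R^M$ and takes one of two forms.

- The plan $\mathrm{stop}(c)$, with $|c|\le1$, pays $c$ and ends. Its value vector is $c\mathbf 1$.
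- For $h\le H$, a plan may play an action $a$ and have one *branch* $(c_y,U_y)$ per observation. On seeing $y$, it pays $c_y\in[-1,1]$ and continues with the step-$(h+1)$ plan $U_y$. Then
$$
v(U)=\sum_yP_h^{a,y}\big(c_y\mathbf 1+v(U_y)\big). \tag{PE}
$$

Plans are stored with shared subplans. The plan $-U$ negates all payoffs. The *signature* of $U$ is $(p(w)v(U))_{w\in\mathcal F_h}$.

Running $w$ and then $U$, with payoff zero after an abort, is itself a step-1 plan. Its expected payoff is $p(w)v(U)$, so signatures can be estimated from episodes.

**Demand Rounding.** A signature has up to $F$ entries, which is too many for a grid. However, all true signatures lie in one space of dimension at most $M$. We find coordinates for it from the noisy estimates and round those.

**Lemma 1 (Rounding).** *Let $\mathcal C$ be a nonempty finite set of step-$h$ plans whose signatures are known to entrywise accuracy $\xi$, and let $\gamma\in(0,1]$. A polynomial-time procedure* Round *finds a subset $G\subseteq\mathcal C$ with $|G|\le(6M/\gamma)^M$. For each $U\in\mathcal C$, it also finds a representative $\bar U\in G$ and coefficients with $\sum_{W\in G}|\beta_{U,W}|\le\gamma$ such that*
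$$
\Big\|v(U)-v(\bar U)-\sum_{W\in G}\beta_{U,W}\,v(W)\Big\|_{\mathcal F_h}\le26MF\xi. \tag{RD}
$$

**Recursion over Observations.** An update must select a continuation for each of the $Y$ observations, so there are exponentially many selections. As in [23], we fill one branch at a time and round the partial results.

> **Algorithm 1: Update**
>
> **Input:** step $h$, action $a$, payoffs $(c_y)$, sets $(\Gamma^y)$ of step-$(h+1)$ plans, and $\gamma$.
>
> 1. Let $G^0$ contain the plan that plays $a$ and has every branch equal to $(0,\mathrm{stop}(0))$.
> 2. For $y=1,\dots,Y$:
>    - For each plan in $G^{y-1}$ and each $U\in\Gamma^y$, form a *candidate* by replacing branch $y$ with $(c_y,U)$.
>    - Estimate the candidates' signatures, and let $G^y$ be the output of Round.
> 3. Return $G^Y$.

Each rounding leaves two errors. One is small in every coordinate, and the other is small only on probes. Theorem 1 lets us add up both kinds.

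**Lemma 2 (Accumulated Error).** *Let $U$ be a step-1 plan. Attach a vector $u(\tau)$ to every history consistent with $U$, with $u(\tau)=c\mathbf 1$ where $U$ reaches $\mathrm{stop}(c)$. Where $U$ plays $a$ at step $h$ with payoffs $(c_y)$, suppose that*
$$
u(\tau)-\sum_yP_h^{a,y}\big(c_y\mathbf 1+u(\tau,a,y)\big)=d(\tau)+d'(\tau),
$$
*with $\|d(\tau)\|_{\mathcal F_h}\le\theta$ and $\|d'(\tau)\|_\infty\le\theta'$. Then $|\mu u(\varnothing)-\mu v(U)|\le H(\Lambda\theta+\theta')$.*

## 5 Learning Algorithms

This section assembles the learner. One backward pass on a fine grid would already run in polynomial time, but it would measure $\epsilon^{-O(M)}$ plans. We instead measure plans on a coarse grid that does not depend on $\epsilon$. Those measurements then answer all queries of the fine pass offline. Set
$$
\gamma_0=\frac1{HY},\qquad \gamma_1=\frac{\epsilon}{4H^2Y},\qquad \zeta=\frac{\epsilon}{104\,MFHY\Lambda},\qquad \xi=\frac{\zeta}{200\,MFH^2Y\Lambda}.
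$$

**Coarse Rounding.** The first pass builds symmetric sets of plans that are approximately closed under Bellman updates.

> **Algorithm 2: Explore**
>
> 1. Set $\Gamma_{H+1}=\{\mathrm{stop}(\pm1)\}$.
> 2. For $h=H,\dots,1$:
>    - For each $a$, let $G_{h,a}$ be the output of Update with $c_y=0$, $\Gamma^y=\Gamma_{h+1}$, and $\gamma=\gamma_0$. Estimate each signature entry to accuracy $\xi$ from fresh episodes.
>    - Set $\Gamma_h=\{\mathrm{stop}(\pm1)\}\cup\{\pm U:U\in\bigcup_aG_{h,a}\}$.
> 3. Store all estimates and all outputs of Round.

**Lemma 3 (Evaluation).** *Suppose all estimates in Algorithm 2 are $\xi$-accurate. Given any step-1 plan $U$, we can compute $\mu v(U)$ to accuracy $\zeta$ without further episodes. The time is polynomial in the sizes of $U$ and the stored data.*

**Fine Rounding.** The second pass applies the same update to the rewards of the task.

> **Algorithm 3: Plan**
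>
> 1. Set $\Gamma'_{H+1}(y)=\{\mathrm{stop}(0)\}$ for all $y$.
> 2. For $h=H,\dots,1$:
>    - For each $a$, let $G'_{h,a}$ be the output of Update with $c_y=r_h(a,y)$, $\Gamma^y=\Gamma'_{h+1}(y)$, and $\gamma=\gamma_1$. Compute $\zeta$-accurate signatures by Lemma 3.
>    - Set $\Gamma'_h(y)=\bigcup_{a\in\mathcal A_h(y)}G'_{h,a}$ for all $y$.
> 3. Return the plan in $\Gamma'_1(y_0)$ with the largest estimated value.

**Theorem 2 (Learning).** *Let the POMDP be $(\sigma,k)$-retentive, let $\epsilon,\delta\in(0,1)$, and put $n=2MAYH/\sigma$. Algorithm 2 uses*
$$
n^{O(M(k+1))}\,\epsilon^{-2}\log(2/\delta)
$$
*episodes. With probability at least $1-\delta$, simultaneously for all tasks, Algorithm 3 returns a deterministic admissible policy with $V^\pi\ge V^*-\epsilon$. The total time is $n^{O(M(k+1))}\epsilon^{-O(M)}$, up to factors polynomial in $\log(2/\delta)$ and the bit length of the rewards.*

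**Limits.** In the next theorem, a learner must return a policy of value at least $V^*/2$ with probability at least $2/3$.

**Theorem 3 (Lower Bounds).**

1. *(Speed.) Let $M=A=Y=2$, $H\ge2$, and $\lambda\le H/4$. At least $e^{\lambda/4}/3-1$ episodes are needed, even if $V^*=1$ and every action changes the hidden state with probability at most $\lambda/H$.*
2. *(Exponent.) Let $M,A\ge3$, $Y=2$, and $H=(M-1)(k+1)$. For $(1,k)$-retentive POMDPs with $V^*=1$, at least $(A-1)^{(M-2)(k+1)}/3-1$ episodes are needed.*
3. *(Visible state.) Let $H\ge4$. Consider switching latent MDPs with $M=2$, $S=3$, $\rho_h=1/H$, and $V^*=H^{1-H}$. If the visible state cannot be overwritten, at least $A^{H-1}/3-1$ episodes are needed.*

Proposition 1, Theorem 2, and the first lower bound settle the opening question.

**Corollary 1 (Threshold).** *Fix $M,A,Y\ge2$ and $\epsilon\le1/2$, and let $\lambda=\lambda(H)\le H/4$. Consider POMDPs whose hidden state changes with probability at most $\lambda/H$ per step. If $\lambda=O(\log H)$, they are learnable in time polynomial in $H$. Otherwise, they are not learnable from polynomially many episodes.*

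**Remark 2 (Necessity).** For large $A$, item 2 shows that the exponent $M(k+1)$ in Theorem 2 is optimal up to a constant factor. For $A=H^H$ and $\epsilon=V^*/2$, the bound in item 3 is superpolynomial in $AH/\epsilon$. Hence the access assumption in Proposition 1(4) cannot be dropped.

## 6 Conclusions

A POMDP with few hidden states can be learned in polynomial time without informative observations, provided one known action preserves the hidden state well enough. Retention makes low-degree probes sufficient, and probes allow value demands to be measured and rounded without a model. For slowly changing hidden states, polynomial learnability extends to a switching rate of order $(\log H)/H$ and no further.

**Future Work.** Our lower bound on the exponent uses fast actions alongside the idle one. We do not know the best dependence on $M$ when every action is slow. For switching latent MDPs explored online, Theorem 3 excludes a polynomial bound but leaves a quasi-polynomial one open.

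## A Proofs for Section 2

### A.1 Proof of Proposition 1

**Slow change.** Separating the diagonal and off-diagonal entries of $T=T_h^\bot$ gives
$$
\|xT\|_1\ge\sum_m|x_m|T(m,m)-\sum_m|x_m|\big(1-T(m,m)\big)\ge(1-2\rho_h)\|x\|_1.
$$
For $\rho_h\le1/4$, we have $1-2\rho_h\ge e^{-3\rho_h}$. Declare the other steps to be breaks and multiply these inequalities.

**Idle action.** Every product in (R) is the identity.

**Time invariance.** Add an action $\bot$ with $P^{\bot,1}=I$ and $P^{\bot,y}=0$ for $y\ne1$. To simulate an episode of the enlarged POMDP, answer each $\bot$ with observation 1, and pass only the other actions to the real environment. This has the correct law because the real matrices do not depend on the step. Finish the real episode arbitrarily. Excluding $\bot$ from the menus recovers the original task.

**Switching latent MDPs.** Let the action $(s,a)$ set the visible state to $s$ and play $a$. Let the observation be the next visible state. This defines a POMDP with hidden state $m_h$, and any action can serve as $\bot$. Put $y_0=s_1$ and $\mathcal A_h(s)=\{s\}\times\mathcal A$. The admissible policies are then exactly the policies of the original process. ∎

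## B Proofs for Section 3

### B.1 Supporting Lemmas

Fix $\eta>0$. Let $K_h$ be the convex hull of the $\ell_1$ ball of radius $\eta$ and the vectors $\pm Q^{-\deg w}p(w)$, over step-$h$ probes $w$ of *all* degrees. Let $\|\cdot\|_{K_h}$ be the norm with unit ball $K_h$. Appending a letter to a probe, and applying (C) to the ball, gives
$$
\mu\in K_1,\qquad K_hP_h^{a,y}\subseteq QK_{h+1},\qquad K_hT_h^\bot\subseteq K_{h+1}. \tag{1}
$$

John's theorem [7] states that every origin-symmetric convex body $K\subset\mathbb R^M$ has a centered ellipsoid $E$ with $E\subseteq K\subseteq\sqrt M E$. Choose such an ellipsoid $E_h$ for $K_h$. Let its semi-axes have lengths $\ell_1(h)\ge\dots\ge\ell_M(h)>0$ and orthonormal directions $b_1(h),\dots,b_M(h)$. Define
$$
L_j(h)=\operatorname{span}\{b_1(h),\dots,b_j(h)\},\qquad \Delta_j^h(x)=\min_{z\in L_j(h)}\|x-z\|_1,
$$
with $L_0(h)=\{0\}$. Each $\Delta_j^h$ is a seminorm, and $\Delta_j^h(x)$ is non-increasing in $j$.

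**Lemma 4 (Axes).**

- *(a) For all $x$ and $j<M$, we have $\Delta_j^h(x)\le M\ell_{j+1}(h)\|x\|_{K_h}$.*
- *(b) For $z\in L_j(h)$, we have $\|z\|_{K_h}\le\sum_{i\le j}\Delta_{i-1}^h(z)/\ell_i(h)$.*
- *(c) If $h\le h'$ and none of $h,\dots,h'-1$ is a break, then $\ell_i(h)\le(M/\sigma)\,\ell_i(h')$ for all $i$.*

*Proof.* (a) A point of $K_h\subseteq\sqrt ME_h$ is within Euclidean distance $\sqrt M\ell_{j+1}(h)$ of $L_j(h)$. Passing to the $\ell_1$ norm costs a further factor $\sqrt M$.

(b) Since $E_h\subseteq K_h$, we have $\|z\|_{K_h}\le\sum_{i\le j}|\langle z,b_i(h)\rangle|/\ell_i(h)$. The unit vector $b_i(h)$ is orthogonal to $L_{i-1}(h)$, so $|\langle z,b_i(h)\rangle|\le\Delta_{i-1}^h(z)$.

(c) Let $T=T_h^\bot\cdots T_{h'-1}^\bot$. By (R), $\|xT\|_2\ge\sigma\|x\|_2/\sqrt M$ for all $x$. The ellipsoid $E_h$ contains the Euclidean ball of radius $\ell_i(h)$ in $L_i(h)$. Hence $E_hT$ contains the ball of radius $\sigma\ell_i(h)/\sqrt M$ in the $i$-dimensional space $L_i(h)T$.

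That space contains a direction orthogonal to $L_{i-1}(h')$. In this direction, $\sqrt ME_{h'}$ has radius at most $\sqrt M\ell_i(h')$. By (1), $E_hT\subseteq K_{h'}\subseteq\sqrt ME_{h'}$. Comparing the two radii proves the claim. ∎

**Lemma 5 (One Step).** *For every row vector $x$, action $a$, and $0\le j<M$,*
$$
\sum_y\Delta_j^{h+1}(xP_h^{a,y})\le\Delta_j^h(x)+2MYQ\,\ell_{j+1}(h+1)\sum_{i\le j}\frac{\Delta_{i-1}^h(x)}{\ell_i(h)}.
$$

*Proof.* Choose $z\in L_j(h)$ with $\|x-z\|_1=\Delta_j^h(x)$. For $i\le j$,
$$
\Delta_{i-1}^h(z)\le\Delta_{i-1}^h(x)+\Delta_j^h(x)\le2\Delta_{i-1}^h(x).
$$
Lemma 4(b) therefore gives $\|z\|_{K_h}\le2\sum_{i\le j}\Delta_{i-1}^h(x)/\ell_i(h)$. By the triangle inequality, Lemma 4(a), and (1),
$$
\Delta_j^{h+1}(xP_h^{a,y})\le\|(x-z)P_h^{a,y}\|_1+M\ell_{j+1}(h+1)\,Q\,\|z\|_{K_h}.
$$
Sum over $y$ and apply (C) to the first term. ∎

**Lemma 6 (Growth).** *For every deterministic $\pi$ and every $h$, we have $N_h:=\sum_{\tau\in\mathcal H_h^\pi}\|p(\tau)\|_{K_h}\le\Lambda$.*

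*Proof.* Define
$$
\phi_i(h)=\frac1{\ell_i(h)}\sum_{\tau\in\mathcal H_h^\pi}\Delta_{i-1}^h(p(\tau)).
$$
Lemma 4(a) gives $\phi_i(h)\le MN_h$. Lemma 4(b), with $j=M$, gives $N_h\le\sum_{i\le M}\phi_i(h)$.

Fix an interval $[h_0,h_1]$ with no break among $h_0,\dots,h_1-1$. Put $\Phi_j=\max_{h_0\le h\le h_1}\sum_{i\le j}\phi_i(h)$. We prove $\Phi_j\le Q^{2j}N_{h_0}$ by induction on $j$.

**Base Case.** The sum defining $\Phi_0$ is empty, so $\Phi_0=0$.

**Inductive Step.** Apply Lemma 5 with $x=p(\tau)$ and $a=\pi(\tau)$, and sum over $\tau\in\mathcal H_t^\pi$. For $h_0\le t<h_1$, this gives
$$
\ell_{j+1}(t+1)\,\phi_{j+1}(t+1)\le\ell_{j+1}(t)\,\phi_{j+1}(t)+2MYQ\,\ell_{j+1}(t+1)\,\Phi_j.
$$
Add these inequalities for $t=h_0,\dots,h-1$ and divide by $\ell_{j+1}(h)$. By Lemma 4(c), each resulting ratio of lengths is at most $M/\sigma$. Thus
$$
\phi_{j+1}(h)\le\frac M\sigma\big(MN_{h_0}+2MYQH\,\Phi_j\big)\le\frac Q4N_{h_0}+\frac{Q^2}2\Phi_j.
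$$
Since $Q\ge4$, we obtain
$$
\Phi_{j+1}\le\Big(1+\frac{Q^2}2\Big)\Phi_j+\frac Q4N_{h_0}\le Q^{2j+2}N_{h_0}.
$$

It follows that $N_h\le Q^{2M}N_{h_0}$ throughout the interval. Across a break, (1) gives $N_{h+1}\le YQN_h\le Q^2N_h$. There are at most $k+1$ intervals, and $N_1\le1$. Hence $N_h\le Q^{2M(k+1)+2k}\le\Lambda$. ∎

### B.2 Proof of Theorem 1

Let $\omega(v)=\max_wQ^{-\deg w}|p(w)v|$, where $w$ ranges over all step-$h$ probes. The definition of $K_h$ implies
$$
|xv|\le\|x\|_{K_h}\max\{\omega(v),\eta\|v\|_\infty\}.
$$
The bound in Lemma 6 does not depend on $\eta$. Applying it and letting $\eta\to0$ yields, for every deterministic $\pi$,
$$
\sum_{\tau\in\mathcal H_h^\pi}|p(\tau)v_\tau|\le\Lambda\max_\tau\omega(v_\tau). \tag{2}
$$

It remains to show that $\omega(v)\le\|v\|_{\mathcal F_h}$. A probe $w$ plays a fixed action sequence, and $p(w)$ is the sum of $p(\tau)$ over the histories on which it does not abort. So (2) gives $|p(w)v|\le Q^D\omega(v)$ for every probe.

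If the maximum defining $\omega(v)$ is attained at degree greater than $D$, then $\omega(v)\le\omega(v)/Q$, and hence $\omega(v)=0$. Otherwise it is attained in $\mathcal F_h$. In both cases, $\omega(v)\le\|v\|_{\mathcal F_h}$. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 1

Let $f=|\mathcal F_h|\le F$, and let $z_U\in\mathbb Q^f$ be the estimated signature of $U$. Put $\nu=5MF\xi$ and $Z=\{z_U:U\in\mathcal C\}\cup\{\nu e_1,\dots,\nu e_f\}$.

**Finding a basis.** We use the exchange procedure of [2]. Start from the basis $\nu e_1,\dots,\nu e_f$. While some vector of $Z$ has a coordinate of magnitude greater than 2 in the current basis, swap it into that position. Each swap more than doubles the absolute determinant. By Hadamard's inequality, there are at most $f\log_2(\max_{z\in Z}\|z\|_2/\nu)$ swaps. At termination, all coordinates of all vectors in $Z$ lie in $[-2,2]$.

Let $B$ be the set of plans whose estimates are in the final basis. We claim that $|B|\le M$. Otherwise, some $M+1$ of them satisfy $\sum_Wt_Wv(W)=0$ with $\max_W|t_W|=1$. Their true signatures satisfy the same relation, so $z=\sum_Wt_Wz_W$ has $\|z\|_\infty\le(M+1)\xi$. Writing $z=\sum_i(z_i/\nu)\,\nu e_i$ bounds each of its basis coordinates by $2f(M+1)\xi/\nu\le4/5$. One of those coordinates is $\pm1$, a contradiction.

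**Rounding the coordinates.** Let $\alpha_{U,W}$, for $W\in B$, be the coordinates of $z_U$ on these basis vectors. The other basis vectors contribute at most $2\nu$ to any entry. Therefore
$$
\Big\|v(U)-\sum_{W\in B}\alpha_{U,W}v(W)\Big\|_{\mathcal F_h}\le2\nu+(1+2M)\xi\le13MF\xi. \tag{3}
$$
Partition $[-2,2]^B$ into at most $(4M/\gamma+1)^M$ cells of side at most $\gamma/M$. Let $G$ consist of $B$ and one plan from each occupied cell. Then $|G|\le(6M/\gamma)^M$.

Let $\bar U$ be the plan selected from the cell of $U$. Set $\beta_{U,W}=\alpha_{U,W}-\alpha_{\bar U,W}$ for $W\in B$, and zero otherwise. These coefficients have total magnitude at most $\gamma$. Applying (3) to $U$ and $\bar U$ gives (RD). ∎

### C.2 Proof of Lemma 2

Let $U_\tau$ be the subplan reached at $\tau$, and put $e(\tau)=u(\tau)-v(U_\tau)$. This vector vanishes where the plan stops. Elsewhere, (PE) gives
$$
e(\tau)=d(\tau)+d'(\tau)+\sum_yP_h^{a,y}e(\tau,a,y).
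$$
Unrolling from the empty history, we get $\mu e(\varnothing)=\sum_{h\le H}\sum_\tau p(\tau)\big(d(\tau)+d'(\tau)\big)$. The inner sum is over step-$h$ histories at which $U$ acts. These form a subset of $\mathcal H_h^\pi$ for any deterministic policy $\pi$ extending $U$.

At each step, the $d$ terms contribute at most $\Lambda\theta$ by Theorem 1. The $d'$ terms contribute at most $\theta'$ because $\sum_\tau\|p(\tau)\|_1\le1$. ∎

## D Proofs for Section 5

### D.1 Proof of Lemma 3

Write $\xi'=26MF\xi$. A *combination* of a set of plans is an explicit linear combination of their value vectors. Its *weight* is the sum of the magnitudes of its coefficients. We compute only with these coefficients. Put
$$
R_h=(H+2-h)(1+\gamma_0)^{Y(H+1-h)}\le e(H+1)\le6H.
$$
By backward induction, we assign to each step-$h$ subplan $W$ of $U$ a combination $\tilde v(W)$ of $\Gamma_h$ with weight at most $R_h$.

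**Base Case.** At any step, set $\tilde v(\mathrm{stop}(c))=c\mathbf 1$, which has weight at most 1. This covers all plans at step $H+1$.

**Inductive Step.** Suppose $W$ plays $a$ and has branches $(c_y,W_y)$. Each $q_y=c_y\mathbf 1+\tilde v(W_y)$ is a combination of $\Gamma_{h+1}$ with weight at most $\kappa_0=1+R_{h+1}$. Let $\kappa_y=\kappa_0(1+\gamma_0)^y\le R_h$. Let $G^0,\dots,G^Y$ be the sets stored by Algorithm 2 for $(h,a)$.

Starting from $x_0=0$, we construct a combination $x_y$ of $G^y$ with weight at most $\kappa_y$. Given $x_{y-1}$, add cancelling pairs of terms as needed to write
$$
x_{y-1}=\kappa_{y-1}\,\mathbb E[\chi g],\qquad q_y=\kappa_{y-1}\,\mathbb E[v].
$$
Here the expectations are over explicit finite distributions. The variable $\chi$ is a sign, $g$ is a value vector from $G^{y-1}$, and $v$ is an independent value vector from the symmetric set $\Gamma_{h+1}$. Then
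$$
x_{y-1}+P_h^{a,y}q_y=\kappa_{y-1}\,\mathbb E\big[\chi\,\big(g+P_h^{a,y}(\chi v)\big)\big].
$$
By symmetry of $\Gamma_{h+1}$, each $g+P_h^{a,y}(\chi v)$ is the value vector of a candidate that Algorithm 2 rounded. Replace it by its approximation in (RD), which has weight at most $1+\gamma_0$. The result has weight at most $\kappa_y$, and its error in $\|\cdot\|_{\mathcal F_h}$ is at most $6H\xi'$.

To obtain $x_y$, truncate the coefficients toward zero at a fixed binary precision, changing them by at most $\xi'$ in total. This keeps bit lengths polynomial and does not increase the weight. All value vectors in Algorithm 2 lie in $[-1,1]^M$, so
$$
\|x_y-x_{y-1}-P_h^{a,y}q_y\|_{\mathcal F_h}\le7H\xi'.
$$
Set $\tilde v(W)=x_Y$. Summing over $y$ gives $\|\tilde v(W)-\sum_yP_h^{a,y}q_y\|_{\mathcal F_h}\le7HY\xi'$.

**The estimate.** Lemma 2, with $u(\tau)=\tilde v(U_\tau)$, shows that $|\mu\tilde v(U)-\mu v(U)|\le7H^2Y\Lambda\xi'$. The only probe at step 1 has vector $\mu$, so $\mu v(W)$ is known to accuracy $\xi$ for every $W\in\Gamma_1$. Substituting these estimates into $\mu\tilde v(U)$ costs at most $6H\xi$. The total error is at most
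$$
182\,MFH^2Y\Lambda\,\xi+6H\xi\le\zeta.
$$
Each stored subplan is processed once, which gives the time bound. ∎

### D.2 Proof of Theorem 2

**Episodes.** Let $J=(6M/\gamma_0)^M$. In Algorithm 2, every set $G^y$ has size at most $J$, and $|\Gamma_h|\le2AJ+2$. The number of estimated signature entries is therefore at most
$$
N=HAY\cdot J(2AJ+2)\cdot F=n^{O(M(k+1))}.
$$
Each entry is the mean of a payoff in $[-1,1]$. Estimate it from $\lceil2\xi^{-2}\ln(2N/\delta)\rceil$ fresh episodes. Conditionally on the past, Hoeffding's inequality [18] bounds its failure probability by $\delta/N$. Thus all estimates are $\xi$-accurate with probability at least $1-\delta$. Since $1/\xi=n^{O(M(k+1))}/\epsilon$, the episode bound follows.

**Correctness.** Assume that all estimates are accurate, and fix any task. Lemma 3 holds for all plans at once, so every signature in Algorithm 3 is $\zeta$-accurate. Round only selects among candidates. Hence every plan in $\Gamma'_1(y_0)$ has all its branches filled and is an admissible policy. All value vectors in this pass lie in $[0,H]^M$.

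Let $\pi^*$ be an optimal deterministic policy, viewed as a plan that pays the rewards. Working backward, we assign to each of its histories $\tau$ a plan $U(\tau)\in\Gamma'_h(y_{h-1})$. At step $H+1$, take $\mathrm{stop}(0)$.

At step $h\le H$, follow the call of Update for $a=\pi^*(\tau)$. Start with the plan in $G^0$. For $y=1,\dots,Y$, replace branch $y$ by $(r_h(a,y),U(\tau,a,y))$, and pass to the representative of this candidate in $G^y$. Let $U(\tau)$ be the final plan. It lies in $\Gamma'_h(y_{h-1})$ because $\pi^*$ is admissible.

By (RD), each of these $Y$ roundings changes the value vector by the sum of two terms. One has $\mathcal F_h$-seminorm at most $26MF\zeta$, and the other has sup norm at most $\gamma_1H$. Apply Lemma 2 to $\pi^*$ with $u(\tau)=v(U(\tau))$. This gives
$$
\mu v(U(\varnothing))\ge V^*-H\big(26MFY\Lambda\zeta+Y\gamma_1H\big)=V^*-\epsilon/2.
$$
Selecting the largest estimate loses at most a further $2\zeta\le\epsilon/2$.

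**Complexity.** Each rounding in Algorithm 3 keeps at most $J'=(6M/\gamma_1)^M$ plans. There are $HAY$ roundings, each with at most $AJ'^2$ candidates and $F$ evaluations per candidate. A candidate is stored by $Y$ pointers to existing plans. Lemmas 1 and 3 run in time polynomial in these quantities and in the data stored by Algorithm 2. Together with the episode bound, this gives the stated running time. ∎

### D.3 Proof of Theorem 3

All three constructions are variants of the combination lock [11, 13]. Each has a uniformly random secret action sequence. The only reward is 1 for a *success*, which is announced at the last step. Otherwise, the observations have the same law as in a null environment that has no secret and never announces success.

Suppose every fixed policy succeeds with probability at most $q$, averaged over the secret. Run a learner for $N$ episodes, and then run its output once. Until the first success, this run can be coupled with a run in the null environment, whose policies are independent of the secret. So the probability of any success is at most $(N+1)q$. A correct learner's output succeeds with probability at least $V^*/3$. Therefore
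$$
N\ge\frac{V^*}{3q}-1. \tag{4}
$$

**Speed.** The hidden state starts *good*. At each of the first $H-1$ steps, the secret action preserves it. The other action moves it to an absorbing *bad* state with probability $\rho=\lambda/H$. Observations are constant until step $H$, which announces success if the state is good. Then $V^*=1$, and we may take $q=(1-\rho/2)^{H-1}\le e^{-\lambda/4}$.

**Exponent.** The process starts in state 1, and state $M$ is absorbing. Observations are constant until the last step. There are $k+1$ blocks, each with $M-2$ lock steps and one closing step.

At the $i$th lock step of a block, $\bot$ changes nothing, and a secret action in $\mathcal A\setminus\{\bot\}$ moves state $i$ to $i+1$. All remaining state-action pairs lead to $M$. The first $k$ closing steps send $M-1$ to 1 and every other state to $M$. These steps are the breaks. The last closing step preserves the state and announces success if it is $M-1$.

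Success requires every secret action. Thus $V^*=1$ and $q=(A-1)^{-(M-2)(k+1)}$.

**Visible state.** The visible states are *on*, *off*, and *win*, and the process starts at (*on*, *good*). At each of the first $H-1$ steps, *on* persists with probability $1/H$, whatever the action and context. Otherwise it moves to the absorbing state *off*. The context becomes permanently *bad* exactly when *on* persists after a non-secret action, so it changes with probability at most $1/H$ per step.

The last step leads to *win* from (*on*, *good*), and to *off* otherwise. Then $V^*=H^{1-H}$ and $q=V^*A^{1-H}$.

Substituting each value of $q$ into (4) proves the theorem. ∎

## E Extensions

### E.1 Hidden Markov Models

A hidden Markov model is a POMDP with one action.

**Corollary 2 (Density Estimation).** *From independent length-$H$ sequences of a $(\sigma,k)$-retentive hidden Markov model, we can learn their distribution to total variation $\epsilon$, with constant confidence, in time $(2MYH/(\sigma\epsilon))^{O(M(k+1))}$. The hypothesis can be sampled and evaluated within the same bound. The result holds with $\sigma=1$ and $k=0$ for every time-invariant model.*

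*Proof.* Let $\eta=1/\lceil2HY/\epsilon\rceil$. Introduce actions $0,\eta,2\eta,\dots,1$, all with the given dynamics. In the time-invariant case, also apply Proposition 1(3). For each pair $(h,y)$, consider the task that pays $1-(a_h-\mathbb 1[y_h=y])^2$ at step $h$ and nothing elsewhere.

A deterministic policy makes $a_h$ a function $f_{h,y}$ of the past observations. Its value is a constant minus $\mathbb E(f_{h,y}-q_{h,y})^2$, where $q_{h,y}$ is the true conditional probability of $y$. Some policy makes this error at most $\eta^2$. Theorem 2 with accuracy $\eta^2$ therefore gives $\mathbb E|f_{h,y}-q_{h,y}|\le2\eta$ for all pairs at once.

Normalize each vector $f_{h,\cdot}$, using the uniform distribution if it is zero. This at most doubles its $\ell_1$ distance from $q_{h,\cdot}$. The normalized vectors define a distribution on sequences. A step-by-step coupling bounds its total variation error by $\sum_h\mathbb E\|f_{h,\cdot}-q_{h,\cdot}\|_1\le2HY\eta\le\epsilon$. ∎
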